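# Duality Without the Slater Condition for Nonnegative Definite Matrices with Prescribed Elements

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear function is minimized over the nonnegative definite matrices whose elements are prescribed outside a pattern τ. We determine all patterns for which this problem and its Lagrangian dual have equal values whenever both are feasible. The criterion is the absence of a combinatorial obstruction, and it can be tested in polynomial time. It remains valid for convex objectives that are linear in a specified block of variables. For arbitrary convex objectives we find the exact replacement for the Slater condition. In the linear case we also determine the patterns for which feasibility of both problems implies equal values together with dual attainment, or with attainment on both sides.

## 1. INTRODUCTION

Partition the positions of an $n\times n$ matrix into two symmetric sets $\tau$ and $\sigma$. Write $\Omega(\tau)$ and $\Omega(\sigma)$ for the spaces of real symmetric matrices supported on them. Given a symmetric matrix $S$ and a convex function $f:\Omega(\tau)\to\mathbb R$, consider the problem

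$$\text{(P)}\qquad \text{minimize } f(X)\quad\text{subject to } X\in\Omega(\tau),\ \ S+X\ge 0,$$

and its Lagrangian dual

$$\text{(D)}\qquad \text{maximize } h(\Lambda)=\inf_{X\in\Omega(\tau)}\{f(X)-\operatorname{tr}\Lambda(S+X)\}\quad\text{subject to } \Lambda\ge0 .$$

We call (D) feasible if $h(\Lambda)>-\infty$ for some $\Lambda\ge0$. For $f(X)=\operatorname{tr}AX$ with $A$ symmetric, the pair becomes

$$\text{(LP)}\qquad p=\inf\{\operatorname{tr}AX:\ X\in\Omega(\tau),\ S+X\ge0\},$$

$$\text{(LD)}\qquad d=\sup\{-\operatorname{tr}SW:\ W\in A+\Omega(\sigma),\ W\ge0\}.$$

Extending a result of Olkin and Pukelsheim [8], Shapiro [14, Theorems 3.1 and 3.2] proved that the primal and dual values agree, and that the dual has a solution, provided the primal has a solution and satisfies the Slater condition. We ask for which patterns $\tau$ the Slater condition can be discarded.

Much is known about semidefinite programs without this condition. Facial reduction [3] and Ramana's dual [11] close the gap by changing the dual problem. For the ordinary dual, zero gap has abstract convex-analytic characterizations [2, 6], and finite gaps have been related to the failure of strict complementarity in homogeneous problems [16]. Pataki characterized the systems with zero gap and dual attainment for every bounded linear objective [9], and the programs in two variables with a positive gap [10]. Schurr, Tits, and O'Leary [13] characterized the constraint maps that admit neither finite nor infinite gaps when at least one problem is feasible.

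The work closest to ours is that of Drusvyatskiy, Pataki, and Wolkowicz [4]. To describe it, put

$$K=\{i:(i,i)\in\sigma\},\qquad L=\{j:(j,j)\in\tau\},$$

and call the positions in $K\times L$ *mixed*. They showed that the projection of the nonnegative definite cone onto $\Omega(\tau)$ is closed iff $\tau$ has no mixed position. (See [7] for general projections, and [15] for the singularity degree of completion problems.) Thus, if both $\tau$ and $\sigma$ have mixed positions, neither of the two projections is closed. Some such patterns admit a finite gap and others do not, so closedness cannot decide our question.

Let $G$ be the graph on $K$ whose edges are the off-diagonal positions of $\sigma$ in $K\times K$. Let $H$ be the graph on $L$ whose edges are the off-diagonal positions of $\tau$ in $L\times L$.

**DEFINITION.** An *obstruction* is a pair of nonempty sets $I\subseteq K$, $J\subseteq L$ such that

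1. the induced subgraphs $G[I]$ and $H[J]$ are connected;
2. every row of $I\times J$ meets $\tau$, and every column of $I\times J$ meets $\sigma$.

Our main result, Theorem 3.1, states that *$p=d$ for all data making (LP) and (LD) feasible iff $\tau$ has no obstruction*. It uses the original dual, and assumes neither a Slater point nor the existence of a solution. To our knowledge this classification is new. It concerns the coordinate spaces $\Omega(\tau)$, not arbitrary spaces of symmetric matrices.

Section 2 gives a formula for $d$ and reduces the question to linear algebra. Section 3 proves the main theorem and its convex version. It also gives, for fixed $S$, a necessary and sufficient condition for zero gap with every convex objective. Section 4 contains a test for obstructions and some examples, and Section 5 treats attainment.

As to notation, $M_K$, $M_{KL}$, $M_L$ are the $K\times K$, $K\times L$, $L\times L$ blocks of $M$; empty blocks are allowed. We write $\operatorname{ran}M$ for the range, $M^+$ for the Moore–Penrose inverse, $\mathrm{Id}$ for an identity matrix, $e_i$ for a coordinate vector, and $\mathscr P_\tau$ for the orthogonal projection onto $\Omega(\tau)$. We identify $\mathbb R^n$ with $\mathbb R^K\oplus\mathbb R^L$. A supremum or maximum over the empty set is $-\infty$.

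## 2. FACIAL REDUCTION AND THE DUAL VALUE

We use three standard facts.

**(F1)** A symmetric matrix $\begin{bmatrix}R&C\\C^T&Q\end{bmatrix}$ is nonnegative definite iff $Q\ge0$, the rows of $C$ lie in $\operatorname{ran}Q$, and $R\ge CQ^+C^T$ [1].

**(F2)** If $M_1,M_2\ge0$, then $\operatorname{ran}(M_1+M_2)=\operatorname{ran}M_1+\operatorname{ran}M_2$. Hence a nonempty convex set of nonnegative definite matrices has a member whose range contains the ranges of all members. We call this the *maximal range* of the set.

**(F3)** Let $E$ be a linear space of symmetric matrices, and suppose that $S+E$ contains a positive definite matrix. Then (see, e.g., [5])
$$\inf\{\operatorname{tr}AX: X\in E,\ S+X\ge0\}=\sup\{-\operatorname{tr}SW: W\in A+E^\perp,\ W\ge0\}.$$

Let $\mathcal Z$ and $\mathcal W$ be the sets of nonnegative definite matrices in $S+\Omega(\tau)$ and $A+\Omega(\sigma)$, respectively. Since $\Omega(\tau)$ and $\Omega(\sigma)$ are orthogonal,

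$$\operatorname{tr}AX+\operatorname{tr}SW=\operatorname{tr}(S+X)W\qquad (X\in\Omega(\tau),\ W\in A+\Omega(\sigma)).\tag{2.1}$$

When both problems are feasible, $p-d$ is therefore the infimum of $\operatorname{tr}ZW$ over $\mathcal Z\times\mathcal W$. In particular it depends only on these two sets.

Let $\mathcal P$ be the set of nonnegative definite $K\times K$ matrices that agree with $S_K$ on $\sigma$. Let $\mathcal Q$ be the set of nonnegative definite $L\times L$ matrices that agree with $A_L$ on $\tau$. Denote their maximal ranges by $U\subseteq\mathbb R^K$ and $V\subseteq\mathbb R^L$, taking the zero space for an empty set. Put $\tilde U=U\oplus\mathbb R^L$. The next lemma records the known fact that only the indices in $K$ take part in facial reduction (cf. [4]).

**LEMMA 2.1.** *If (LP) is feasible, then the maximal range of $\mathcal Z$ is $\tilde U$.*

*Proof.* Let $Z\in\mathcal Z$. Then $Z_K\in\mathcal P$, so every $y\in\mathbb R^K$ orthogonal to $U$ satisfies $y^TZy=0$, and hence $Zy=0$. Thus $\operatorname{ran}Z\subseteq\tilde U$, and the columns of $Z_{KL}$ lie in $U$. Replace $Z_K$ by a member of $\mathcal P$ with range $U$, and add a large multiple of $\mathrm{Id}$ to $Z_L$. The result is a member of $\mathcal Z$ that is positive definite on $\tilde U$. ∎

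Taking a feasible $X$ in (2.1), we obtain the following consequence.

**REMARK 2.1.** If (LP) is feasible and two matrices in $A+\Omega(\sigma)$ define the same quadratic form on $\tilde U$, then they give the same value of $\operatorname{tr}SW$.

Define

$$\mathcal W^*=\{W\in A+\Omega(\sigma):\ z^TWz\ge0\text{ for all }z\in\tilde U\}.$$

By (F1), a matrix $W=\begin{bmatrix}R&C\\C^T&Q\end{bmatrix}$ in $A+\Omega(\sigma)$ belongs to $\mathcal W^*$ iff

$$Q\ge0,\qquad C^TU\subseteq\operatorname{ran}Q,\qquad u^T(R-CQ^+C^T)u\ge0\quad(u\in U).\tag{2.2}$$

In that case $Q\in\mathcal Q$, and so $C^TU\subseteq V$.

**THEOREM 2.1.** *If (LP) is feasible, then*

$$p=\max\{-\operatorname{tr}SW:\ W\in\mathcal W^*\},\tag{2.3}$$

$$d=\max\{-\operatorname{tr}SW:\ W\in\mathcal W^*,\ \text{the rows of }W_{KL}\text{ lie in }V\}.\tag{2.4}$$

Formula (2.3) is the facially reduced dual of Borwein and Wolkowicz [3]. The point of (2.4) is that the entire gap is caused by a linear constraint on the mixed block.

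*Proof.* Replacing $S$ by $S+X_0$, with $X_0\in\Omega(\tau)$, subtracts $\operatorname{tr}AX_0$ from both sides of both formulas. By Lemma 2.1 we may therefore assume that $S\ge0$ and $\operatorname{ran}S=\tilde U$.

Let $\Pi$ be the orthogonal projector onto $\tilde U$, and let $\mathcal S$ be the space of symmetric matrices $M$ with $M=\Pi M\Pi$. Every feasible $X$ lies in $E=\Omega(\tau)\cap\mathcal S$. The orthogonal complement of $E$ in $\mathcal S$ is $\Pi\,\Omega(\sigma)\,\Pi$. Thus (F3), applied on $\tilde U$, gives (2.3) with a supremum in place of the maximum.

In both (2.3) and (2.4), if the constraints are consistent, $\Pi W\Pi$ runs over the nonnegative definite members of an affine subspace of $\mathcal S$. As $S$ is positive definite on $\tilde U$, the objective has compact upper level sets there. Both suprema are therefore attained when their constraints are consistent.

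By (F1), every $W\in\mathcal W$ satisfies the constraints of (2.4). It remains to prove $d\ge-\operatorname{tr}SW$ for every $W=\begin{bmatrix}R&C\\C^T&Q\end{bmatrix}$ satisfying those constraints. Choose $Q^\circ\in\mathcal Q$ with range $V$. For large $\kappa$,

$$W^\circ=\begin{bmatrix}R+\kappa\,\mathrm{Id}&C\\C^T&Q^\circ\end{bmatrix}\in\mathcal W .$$

The matrices $(1-t)W+tW^\circ$, $0<t<1$, satisfy the constraints of (2.4), and their $L\times L$ blocks have range $V$. Since they tend to $W$ as $t\to0$, it suffices to treat the case $\operatorname{ran}Q=V$.

Put $T=R-CQ^+C^T$. By (2.2), $\operatorname{tr}TP\ge0$ for all $P\in\mathcal P$. The space $E_K$ of symmetric $K\times K$ matrices supported on $\sigma$ contains $\mathrm{Id}$. So (F3) applies a second time and gives

$$\inf\{\operatorname{tr}S_KY:\ Y\in E_K,\ T+Y\ge0\}=\sup_{P\in\mathcal P}(-\operatorname{tr}TP)\le0 .$$

Given $\varepsilon>0$, choose $Y\in E_K$ with $T+Y\ge0$ and $\operatorname{tr}S_KY\le\varepsilon$. By (F1), replacing $R$ by $R+Y$ turns $W$ into a member of $\mathcal W$. Hence $d\ge-\operatorname{tr}SW-\varepsilon$. ∎

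We say that a pair of subspaces $U\subseteq\mathbb R^K$, $V\subseteq\mathbb R^L$ has the *lifting property* if the following holds. For every $K\times L$ matrix $C$ supported on $\sigma$ with $C^TU\subseteq V$, there is a matrix $\hat C$ supported on $\sigma$, with all its rows in $V$, such that $\hat C^Tu=C^Tu$ for all $u\in U$. Such a $\hat C$ is a *lift* of $C$.

**THEOREM 2.2.** *Fix blocks $S_K$ and $A_L$ for which $\mathcal P$ and $\mathcal Q$ are nonempty. Then $p=d$ for all choices of the other blocks that make (LP) and (LD) feasible iff the maximal ranges $U,V$ have the lifting property.*

*Proof.* Suppose that the lifting property holds and both problems are feasible. Let $W$ be a maximizer in (2.3), and let $W^\circ\in\mathcal W$. The rows of $W^\circ_{KL}$ lie in $V$. Thus $C=W_{KL}-W^\circ_{KL}$ is supported on $\sigma$ and satisfies $C^TU\subseteq V$. Replace the mixed block of $W$ by $W^\circ_{KL}+\hat C$, where $\hat C$ is a lift of $C$. The new matrix lies in $A+\Omega(\sigma)$, defines the same form on $\tilde U$, and satisfies the constraints of (2.4). By Remark 2.1, $d=p$.

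Conversely, suppose that $C$ is supported on $\sigma$, satisfies $C^TU\subseteq V$, and has no lift. Let $\mathcal C$ be the space of $K\times L$ matrices supported on $\sigma$ with rows in $V$. Let $\Pi_U$ be the orthogonal projector onto $U$. Then $\Pi_UC\notin\Pi_U\mathcal C$. The component $D$ of $\Pi_UC$ orthogonal to $\Pi_U\mathcal C$ satisfies

$$\Pi_UD=D,\qquad\operatorname{tr}D^TC>0,\qquad\operatorname{tr}D^TC'=0\quad(C'\in\mathcal C).$$

We may replace $S_K$ and $A_L$ by members $P^\circ\in\mathcal P$ and $Q^\circ\in\mathcal Q$ of maximal range, since this changes neither $\mathcal Z$ nor $\mathcal W$. Take

$$S=\begin{bmatrix}P^\circ&-\mu D\\-\mu D^T&0\end{bmatrix},\qquad A=\begin{bmatrix}0&0\\0&Q^\circ\end{bmatrix}.$$

Adding a large multiple of $\mathrm{Id}$ to $S_L$ shows that (LP) is feasible, and $A\in\mathcal W$. Every $W\in\mathcal W$ has $W_{KL}\in\mathcal C$, so $\operatorname{tr}SW=\operatorname{tr}P^\circ W_K\ge0$. Hence $d=0$. On the other hand, (2.2) shows that $\begin{bmatrix}\kappa\,\mathrm{Id}&C\\C^T&Q^\circ\end{bmatrix}\in\mathcal W^*$ for some $\kappa$ independent of $\mu$. Thus

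$$p\ge 2\mu\operatorname{tr}D^TC-\kappa\operatorname{tr}P^\circ,$$

which is positive for large $\mu$. ∎

## 3. DUALITY

We need only one property of the maximal ranges. Say that a subspace $U\subseteq\mathbb R^K$ *splits along* a graph $G$ on $K$ if the following holds: for every $u\in U$ and every connected component $I$ of $G[\operatorname{supp}u]$, the vector equal to $u$ on $I$ and zero elsewhere belongs to $U$.

**LEMMA 3.1.** *The maximal range of $\mathcal P$ splits along $G$, and that of $\mathcal Q$ splits along $H$.*

*Proof.* Let $P\in\mathcal P$ have range $U$, and let $u\in U$. Write $u=u'+u''$, where $u'$ is the part of $u$ on one component of $G[\operatorname{supp}u]$. Choose $\varepsilon>0$ with $P-\varepsilon uu^T\ge0$, and put

$$P'=(P-\varepsilon uu^T)+\varepsilon u'u'^T+\varepsilon u''u''^T .$$

This matrix differs from $P$ only at positions joining $\operatorname{supp}u'$ to $\operatorname{supp}u''$, and none of these is in $\sigma$. Hence $P'\in\mathcal P$, and (F2) gives $u'\in\operatorname{ran}P'\subseteq U$. The proof for $\mathcal Q$ is the same. ∎

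The definition of an obstruction makes sense for arbitrary graphs on $K$ and $L$, once $K\times L$ is partitioned between $\tau$ and $\sigma$. We shall use this generality in Section 5.

**LEMMA 3.2.** *Let $G$ and $H$ be any graphs on $K$ and $L$ for which there is no obstruction. If $U$ splits along $G$ and $V$ splits along $H$, then $U,V$ have the lifting property.*

*Proof.* We use induction on $|K|+|L|$. The assertion is trivial if $K$ or $L$ is empty, and deleting indices creates no obstruction. Let $C$ be supported on $\sigma$, with $C^TU\subseteq V$.

*Case 1: $G$ is disconnected.* Partition $K$ into nonempty sets $K_1,K_2$ with no edge between them. Then $U=U_1\oplus U_2$, where $U_r\subseteq\mathbb R^{K_r}$ splits along $G[K_r]$. The corresponding row blocks of $C$ satisfy $C_r^TU_r\subseteq V$. Lift each by induction, and stack the lifts.

*Case 2: $H$ is disconnected.* Now $V=V_1\oplus V_2$ in the same way. The corresponding column blocks satisfy $C_r^TU\subseteq V_r$. Lift each by induction, and place the lifts side by side.

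If both graphs are connected, the pair $(K,L)$ must violate condition 2 in the definition of an obstruction. This leaves two cases.

*Case 3: some column $j$ of $K\times L$ lies wholly in $\tau$.* That column of $C$ is zero. Hence $C^TU\subseteq V_0=\{v\in V:v_j=0\}$, and $V_0$ splits along $H-j$. Delete column $j$, lift with respect to $U,V_0$, and restore the zero column.

*Case 4: some row $i$ of $K\times L$ lies wholly in $\sigma$.* The space $U_0=\{u\in U:u_i=0\}$ splits along $G-i$. Delete row $i$ and lift with respect to $U_0,V$. This gives rows $\hat c_k\in V$, $k\ne i$, with the required supports, such that

$$\sum_{k\ne i}u_k\hat c_k=C^Tu\qquad(u\in U_0).$$

If $U=U_0$, put $\hat c_i=0$. Otherwise choose $w\in U$ with $w_i=1$, and put

$$\hat c_i=C^Tw-\sum_{k\ne i}w_k\hat c_k\in V .$$

There is no restriction on the support of row $i$. The resulting matrix satisfies $\hat C^Tu=C^Tu$ on $U_0$ and at $w$, and hence on $U$. ∎

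We call $f$ *linear in the mixed variables* if $f(X)=g(X_K,X_L)+\operatorname{tr}MX$ for some function $g$ and some symmetric matrix $M$.

To pass from linear to convex objectives, fix $S$ with (P) feasible and write $p(A)$, $d(A)$ for the values of (LP), (LD). Put

$$\varphi(A)=\inf_{X\in\Omega(\tau)}\{f(X)-\operatorname{tr}AX\}.$$

Both $\varphi$ and $p$ are concave. Since $h(\Lambda)=\varphi(\mathscr P_\tau\Lambda)-\operatorname{tr}S\Lambda$, we have

$$\operatorname{val}(\mathrm D)=\sup_{A\in\Omega(\tau)}\{\varphi(A)+d(A)\}.\tag{3.1}$$

The convex function $f$ is finite everywhere, and the feasible set is convex and nonempty. Fenchel's duality theorem [12, Theorem 31.1] therefore shows that, if $\operatorname{val}(\mathrm P)$ is finite,

$$\operatorname{val}(\mathrm P)=\varphi(A^*)+p(A^*)\quad\text{for some }A^*\in\Omega(\tau).\tag{3.2}$$

**THEOREM 3.1.** *For a symmetric pattern $\tau$ the following are equivalent.*

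(i) *$\tau$ has no obstruction.*

(ii) *(LP) and (LD) have the same value for all $S$ and $A$ for which both are feasible.*

(iii) *(P) and (D) have the same value whenever both are feasible and $f$ is convex and linear in the mixed variables.*

*If $\tau$ has an obstruction, then* (ii) *fails for zero–one matrices $S$ and $A$ of rank one, with both values attained.*

*Proof.* (i)⇒(ii). Combine Lemmas 3.1 and 3.2 with Theorem 2.2.

(ii)⇒(iii). Choose $\Lambda\ge0$ with $h(\Lambda)$ finite, and put $A^0=\mathscr P_\tau\Lambda$. By weak duality $\operatorname{val}(\mathrm P)$ is finite; take $A^*$ as in (3.2). Both $\varphi(A^0)$ and $\varphi(A^*)$ are finite. Hence $A^0$ and $A^*$ agree with $M$, and so with each other, at the mixed positions of $\tau$.

Since $p(A^*)$ is finite, (2.3) and (2.2) supply a matrix $Q\ge0$ agreeing with $A^*_L$ on $\tau$. For $0<t<1$, put $A^t=(1-t)A^*+tA^0$. The matrix

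$$\begin{bmatrix}A^t_K+\kappa\,\mathrm{Id}&\Lambda_{KL}\\ \Lambda_{KL}^T&(1-t)Q+t\Lambda_L\end{bmatrix}$$

lies in $A^t+\Omega(\sigma)$. By (F1) and (F2), it is nonnegative definite for large $\kappa$. Thus (ii) gives $d(A^t)=p(A^t)$. By (3.1) and concavity,

$$\operatorname{val}(\mathrm D)\ge\varphi(A^t)+p(A^t)\ge(1-t)\operatorname{val}(\mathrm P)+t\{\varphi(A^0)+p(A^0)\}.$$

The expression in braces is at least $h(\Lambda)$. Let $t\to0$ and use weak duality.

(iii)⇒(i). Let $(I,J)$ be an obstruction. Let $s$ and $a$ be the indicator vectors of $I$ and $I\cup J$, and consider the linear problem with

$$S=ss^T,\qquad A=aa^T.$$

Both $X=0$ and $W=A$ are feasible.

Let $Z=S+X\in\mathcal Z$. For an edge $\{i,k\}$ of $G[I]$ we have $(e_i-e_k)^TZ(e_i-e_k)=0$, so rows $i$ and $k$ of $Z$ coincide. By connectedness, all rows indexed by $I$ coincide. In particular, $Z$ equals $1$ on $I\times I$. Each column of $I\times J$ contains a position of $\sigma$, at which $Z$ vanishes. Hence $Z$ vanishes on $I\times J$, and

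$$\operatorname{tr}AX=\sum_{j,l\in J}z_{jl}\ge0 .$$

Thus $p=0$, attained at $X=0$.

Let $W\in\mathcal W$. By the same argument applied to $H[J]$, all columns of $W$ indexed by $J$ coincide. Each row of $I\times J$ contains a position of $\tau$, so $W$ equals $1$ on $I\times J$. For $j\in J$, the Cauchy–Schwarz inequality gives

$$\operatorname{tr}SW=s^TWs\ge(s^TWe_j)^2/w_{jj}=|I|^2 .$$

Thus $d=-|I|^2$, attained at $W=A$. This contradicts (iii), and also proves the last assertion. ∎

We now fix $S$ and allow all convex objectives. Put

$$K_0=\{i\in K:\ (i,j)\in\tau\text{ for some }j\in L\}.$$

The Slater condition asks that the range of some feasible matrix contain every coordinate vector. For equality of the values, exactly those indexed by $K_0$ are needed.

**THEOREM 3.2.** *Fix $\tau$ and $S$ such that (P) is feasible. The following are equivalent, the common value $-\infty$ being allowed.*

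(i) *There is a feasible $X$ with $e_i\in\operatorname{ran}(S+X)$ for all $i\in K_0$.*

(ii) *(LP) and (LD) have the same value for every $A$.*

(iii) *(P) and (D) have the same value for every convex $f$.*

*If* (i) *fails, there is a convex quadratic $f$ with $\operatorname{val}(\mathrm P)=1$ and $\operatorname{val}(\mathrm D)=0$.*

*Proof.* By Lemma 2.1, (i) says that $e_i\in U$ for all $i\in K_0$.

(i)⇒(ii). Given $W\in\mathcal W^*$, replace its mixed block $C$ by $\Pi_UC$. The rows indexed by $K_0$ do not change, and the other rows of $K\times L$ lie wholly in $\sigma$. The new matrix is therefore in $A+\Omega(\sigma)$, and it defines the same form on $\tilde U$. The rows $C^T\Pi_Ue_i$ of its mixed block lie in $V$ by (2.2). By Remark 2.1, the maxima (2.3) and (2.4) coincide.

(ii)⇒(iii). If $\operatorname{val}(\mathrm P)$ is finite, compare (3.1) and (3.2). Otherwise use weak duality.

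(iii)⇒(i). Suppose that $(i,j)\in\tau$ is mixed and $e_i\notin U$. Choose $y\in\mathbb R^K$ orthogonal to $U$ with $y_i\ne0$, and put

$$f(X)=\big(y^T(S+X)e_j-1\big)^2 .$$

By Lemma 2.1, $f=1$ on the feasible set. Let $\Lambda\ge0$ have $h(\Lambda)>-\infty$. Since $f$ does not depend on the variable $x_{jj}$, we have $\lambda_{jj}=0$, and hence $\lambda_{ij}=0$. Start from a feasible $X$ and change $x_{ij}=x_{ji}$ so that $f(X)=0$. This leaves the nonnegative number $\operatorname{tr}\Lambda(S+X)$ unchanged. Therefore $h(\Lambda)\le0=h(0)$, and $\operatorname{val}(\mathrm D)=0$. ∎

**REMARK 3.1.** Suppose that $\tau$ has a mixed position $(i,j)$, and take $S=0$. Then condition (i) of Theorem 3.2 fails. So linearity in the mixed variables cannot be omitted from Theorem 3.1(iii) for any pattern that has such variables. Nor can dual feasibility be omitted: $A=e_ie_j^T+e_je_i^T$ gives $p=0$ and $d=-\infty$.

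**REMARK 3.2.** Pataki [10, Section 2.2] asks which feasible semidefinite systems have a positive, possibly infinite, gap for some linear objective, and answers the question for two variables. Theorem 3.2 answers it for the systems $S+X\ge0$, $X\in\Omega(\tau)$, in any number of variables.

## 4. APPLICATIONS

There are exponentially many candidates for an obstruction, but they need not be enumerated.

**THEOREM 4.1.** *In $O(n^4)$ elementary operations one can find an obstruction or establish that there is none.*

*Proof.* Keep a list of pairwise disjoint rectangles $I\times J$ with $G[I]$ and $H[J]$ connected. Initially it consists of all products of a component of $G$ with a component of $H$.

Take a rectangle from the list. If it is an obstruction, stop. Otherwise it has a row lying wholly in $\sigma$ or a column lying wholly in $\tau$. No obstruction inside the rectangle can use that row or column. Delete it, and replace the rectangle by the products of the components of the two remaining induced graphs.

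Every obstruction stays inside some listed rectangle, so there is none if the list becomes empty. Each deletion removes at least one position from the union of the rectangles. Hence there are at most $|K||L|$ steps, and each costs $O(n^2)$ operations. ∎

An obstruction has $|I|,|J|\ge2$. Thus no pattern of order $n\le3$ admits a finite positive gap in the linear problem. For $n=4$ exactly one pattern does, up to a permutation of the indices. With asterisks at the positions of $\tau$, it is

$$\begin{bmatrix}\cdot&\cdot&\cdot&*\\ \cdot&\cdot&*&\cdot\\ \cdot&*&*&*\\ *&\cdot&*&*\end{bmatrix}.$$

More generally, let $G$ be a path and $H$ a single edge. Let the rows of $K\times L$ at the two ends of the path have types $(\sigma,\tau)$ and $(\tau,\sigma)$, and let every other row have type $(\tau,\tau)$ or $(\sigma,\sigma)$. An obstruction contains no row of type $(\sigma,\sigma)$. It must therefore contain both ends, and hence the whole path. Consequently a finite positive gap is possible iff all the intermediate rows have type $(\tau,\tau)$, and in that case deleting any index removes the possibility. No finite list of forbidden principal subpatterns can therefore replace condition (i) of Theorem 3.1.

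For a statistical example, put

$$L_i=\{j\in L:(i,j)\in\tau\}\qquad(i\in K).$$

We call a family of sets *nested* if it is totally ordered by inclusion.

**REMARK 4.1.** If the sets $L_i$ are nested, then there is no obstruction, whatever the graphs on $K$ and $L$. Indeed, given $I$ and $J$, choose $i\in I$ with $L_i$ smallest. If $L_i\cap J$ is empty, row $i$ of $I\times J$ lies in $\sigma$. Otherwise any $j\in L_i\cap J$ gives a column lying in $\tau$.

Let $\xi$ and $\eta$ be centered random vectors. Prescribe the variances of the components of $\xi$, and leave those of $\eta$ free. Prescribe any collection of covariances between distinct components of $\xi$, and any such collection for $\eta$. Finally, prescribe $\operatorname{cov}(\xi_i,\eta_j)$ exactly when $i\le j$. For given matrices $F_1,F_2$, consider

$$\text{minimize}\quad \mathbb E\,|F_1\xi-F_2\eta|^2 .$$

Up to an additive constant, this is (LP) with $A=[F_1,-F_2]^T[F_1,-F_2]\ge0$, so the dual is feasible. By Remark 4.1 and Theorem 3.1, there is no gap whenever the prescribed moments are consistent.

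Both Slater conditions can fail here. They do so when the covariance matrix of $\xi$ is fully prescribed and singular, that of $\eta$ is entirely free, and the columns of $F_2$ are dependent.

## 5. ATTAINMENT RESULTS

Under the Slater condition, the theorems of [14] also provide a dual solution, and with it the optimality conditions

$$B\ge0,\qquad(S+X^*)B=0,\qquad\mathscr P_\tau B=\mathscr P_\tau A.\tag{5.1}$$

These conditions can hold only if (LD) is feasible. We determine the patterns for which nothing more is needed.

**THEOREM 5.1.** *For a symmetric pattern $\tau$ the following are equivalent.*

(i) (a) *$K\times K\subseteq\sigma$;* (b) *the sets $L_i$ are nested; and* (c) *$L_i\times L_i\subseteq\tau$ for every $i\in K$.*

(ii) *Whenever (LP) and (LD) are feasible, their values agree and (LD) has a solution.*

(iii) *Whenever (LD) is feasible and $X^*$ solves (LP), some $B$ satisfies* (5.1).

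*Proof.* (i)⇒(ii). We may assume $S\in\mathcal Z$. Let $W=\begin{bmatrix}R&C\\C^T&Q\end{bmatrix}$ be a maximizer in (2.3), put $V_0=\operatorname{ran}Q$, and choose $W^\circ\in\mathcal W$.

Fix $i\in K$. By (c), the matrices $W^\circ$ and $Q$ have the same principal submatrix on $L_i$. Applying (F1) to the principal submatrix of $W^\circ$ on $\{i\}\cup L_i$ shows that $(a_{ij})_{j\in L_i}$ lies in the range of this common submatrix. That vector is therefore the restriction to $L_i$ of a vector in $V_0$. Doing this for every $i$ gives a $K\times L$ matrix $C_0$, with rows in $V_0$, that agrees with $A_{KL}$ on $\tau$.

The matrix $C-C_0$ is supported on $\sigma$, and $(C-C_0)^TU\subseteq V_0$ by (2.2). Every subspace splits along a complete graph. By (b) and Remark 4.1, Lemma 3.2 thus applies to $U,V_0$ with the complete graphs on $K$ and $L$. Add a lift of $C-C_0$ to $C_0$, and call the result $C_1$. Its rows lie in $V_0$, it agrees with $A_{KL}$ on $\tau$, and $C_1^Tu=C^Tu$ for $u\in U$. By (a) and (F1),

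$$B=\begin{bmatrix}C_1Q^+C_1^T&C_1\\C_1^T&Q\end{bmatrix}\in\mathcal W .$$

For $z=(u,v)\in\tilde U$ we have

$$z^T(W-B)z=u^T(R-CQ^+C^T)u\ge0 .$$

Since $S\ge0$ and $\operatorname{ran}S\subseteq\tilde U$, it follows that $-\operatorname{tr}SB\ge-\operatorname{tr}SW=p$. Hence $B$ solves (LD) and $d=p$.

(ii)⇒(iii). If $B$ solves (LD), then (2.1) gives $\operatorname{tr}(S+X^*)B=0$. Both factors are nonnegative definite, so their product vanishes.

(iii)⇒(i). For each way in which (i) can fail, we give $S\ge0$ and $A\ge0$ such that $X^*=0$ solves (LP) but (5.1) is impossible. Since $A\ge0$, (LD) is feasible in each case.

Suppose that (a) fails, with $(i,k)\in\tau$ for distinct $i,k\in K$. Take

$$S=e_ke_k^T,\qquad A=(e_i+e_k)(e_i+e_k)^T .$$

Every $Z\in\mathcal Z$ has zero $i$th row and $z_{kk}=1$, so $\operatorname{tr}AZ=\operatorname{tr}AS$. The equation $SB=0$ gives $b_{ik}=0$, whereas (5.1) requires $b_{ik}=1$.

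Suppose that (c) fails, with $(j,l)\in\sigma$ for distinct $j,l\in L_i$. Take

$$S=(e_j-e_l)(e_j-e_l)^T,\qquad A=(e_i+e_j)(e_i+e_j)^T+e_le_l^T .$$

Every $Z\in\mathcal Z$ has zero $i$th row and $z_{jl}=-1$. So $\operatorname{tr}AZ=z_{jj}+z_{ll}\ge2=\operatorname{tr}AS$. The equation $SB=0$ gives $b_{ij}=b_{il}$, whereas (5.1) requires $b_{ij}=1$ and $b_{il}=0$.

Finally, suppose that (a) holds and (b) fails, with $j\in L_i\setminus L_k$ and $l\in L_k\setminus L_i$. Take

$$S=(e_i+e_k)(e_i+e_k)^T+(e_j-e_l)(e_j-e_l)^T,\qquad A=(e_i+e_j+e_l)(e_i+e_j+e_l)^T .$$

In every $Z\in\mathcal Z$, rows $i$ and $k$ coincide and $z_{kj}=z_{il}=0$. Hence

$$\operatorname{tr}AZ=1+(e_j+e_l)^TZ(e_j+e_l)\ge1=\operatorname{tr}AS .$$

The equation $SB=0$ gives $b_{ij}=b_{il}=-b_{kl}$, whereas (5.1) requires $b_{ij}=1$ and $b_{kl}=0$. ∎

**COROLLARY 5.1.** *Feasibility of (LP) and (LD) implies, for all $S$ and $A$, that both have solutions and that their values agree, iff the $n$ sets $\{j:(i,j)\in\tau\}$, $i=1,\dots,n$, are nested.*

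*Proof.* Exchanging $(\tau,S)$ with $(\sigma,A)$ interchanges the two problems, apart from a sign and an additive constant. The stated property therefore holds iff both $\tau$ and $\sigma$ satisfy Theorem 5.1(i).

Condition (a) for either pattern implies (c) for the other. For either pattern, (b) says that $K\times L$ has no $2\times2$ subarray with one diagonal in $\tau$ and the other in $\sigma$. So the conditions reduce to $K\times K\subseteq\sigma$, $L\times L\subseteq\tau$, and (b).

Under these conditions the rows of $\tau$ indexed by $K$ are nested subsets of $L$, and those indexed by $L$ are nested supersets of $L$. Conversely, suppose that all rows of $\tau$ are nested. A position $(i,k)\in\tau$ in $K\times K$, or $(i,k)\in\sigma$ in $L\times L$, would make rows $i$ and $k$ incomparable. Condition (b) is immediate. ∎
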